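# Subspace–Universal Lossy Compression of Symmetric Sources with Binary Linear and Quadratic Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordentlich and Shayevitz constructed lossy source codes in which almost every subset of the codewords is asymptotically optimal for its size. We ask whether a code with algebraic structure can give this guarantee for *every* subspace. We consider symmetric memoryless sources with binary reconstruction and distortion-rate function $D(\cdot)$. For binary linear codes of rate $R\le 1$, we show that the least distortion that can be guaranteed for all subcodes of rate $R'$ is asymptotically $\rho D(0)+(1-\rho)D(R'/(1-\rho))$, where $\rho=R-R'$. The lower bound comes from shortening. The main work is to show that no subcode of a random linear code is worse than a shortened one, for which we use the polynomial Freiman–Ruzsa theorem. The method also gives the covering radius of the worst subcode and, for $R<1$, its decoding threshold on the binary symmetric channel. Finally, we show that a quadratic decoder asymptotically attains $D(R')$ on every affine subspace of rate $R'$.

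## I. Introduction

Suppose that $n$ source symbols are to be sent through a network whose relays perform only additions modulo two. The network acts as an affine map $f$ with outputs in $\mathbb F_2^{nR}$. The transmitter knows $f$, but the receiver does not. The receiver therefore applies a fixed map $g:\mathbb F_2^{nR}\to\mathbb F_2^n$ to whatever arrives. If $f$ has rank $nR'$, the transmitter can force any output in some affine subspace $V$ of dimension $nR'$, and the codebook actually in use is $g(V)$.

This is the linear case of a problem posed by Ordentlich and Shayevitz [1], who allowed $f$ to be arbitrary. They proved that one codebook can have distortion close to $D(R')$ on almost every subset of $2^{nR'}$ indices. Affine subspaces form a vanishing fraction of these subsets, so that theorem does not cover them. A union bound in its proof does cover them, but the decoder is then a table of exponential size. How much of the guarantee survives when $g$ has a short algebraic description?

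The first candidate is a linear $g$, for which $g(V)$ is a coset of a subcode. Here the guarantee cannot survive in full. The network may spend its rank deficiency $n(R-R')$ on fixing that many reconstruction symbols, which shortens the code. The question is whether it can do more damage. It chooses among $2^{\Theta(n^2)}$ subcodes after seeing the code, and the chosen subcode need not resemble a random code.

We prove that, asymptotically, it cannot. For symmetric sources with binary reconstruction and $R\le1$, shortening is the worst that can be done to a random binary linear code. This determines the optimal worst-case distortion among all affine decoders. We also show that the loss is specific to degree one: in the same setting, a random quadratic decoder attains $D(R')$ for every affine channel of rank $nR'$.

## II. Main Results

Logarithms are binary, $h$ is the binary entropy function, and $h^{-1}$ takes values in $[0,1/2]$.

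Let $S$ be a memoryless source on a finite alphabet $\mathcal S$, with reconstruction alphabet $\mathbb F_2$ and distortion measure $0\le d\le d_{\max}$. We call the source *symmetric* if there is an involution $s\mapsto\bar s$ of $\mathcal S$ with
$$P_S(\bar s)=P_S(s),\qquad d(\bar s,x+1)=d(s,x).$$
Examples are the uniform binary source with Hamming distortion, and its versions with random weights or erasures. The distortion-rate function
$$D(t)=\min_{P_{X|S}:\,I(S;X)\le t}\mathbb E\,d(S,X)$$
is convex and continuous. By symmetry, $D(0)=\mathbb E\,d(S,0)=\mathbb E\,d(S,1)$.

The expected distortion and the normalized covering radius of a codebook $\mathcal A\subseteq\mathbb F_2^n$ are
$$\Delta(\mathcal A)=\mathbb E\min_{x\in\mathcal A}\frac1n\sum_{i=1}^n d(S_i,x_i),\qquad T(\mathcal A)=\max_{s\in\mathbb F_2^n}\min_{x\in\mathcal A}\frac{|s+x|}{n},$$
where $|\cdot|$ is the Hamming weight. For $0<R'\le R\le1$ we write
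$$K=\lfloor nR\rfloor,\quad k=\lfloor nR'\rfloor,\quad r=n-K,\quad m=k+r,$$
$$\rho=R-R',\qquad c^*=\frac{R'}{1-\rho},\qquad p^*=h^{-1}(1-c^*).$$
Thus $m/n\to1-\rho$ and $k/m\to c^*$. For a decoder $g:\mathbb F_2^K\to\mathbb F_2^n$, let $\Delta_k(g)$ and $T_k(g)$ be the maxima of $\Delta(g(V))$ and $T(g(V))$ over all $k$-dimensional affine subspaces $V\subseteq\mathbb F_2^K$.

The case $R'=R$ is classical. Linear codes attain the rate-distortion bound of the uniform binary source [2] and the sphere-covering bound [3], and almost all of them do so [4]. See [5] for recent results on the equidistribution of a whole random linear code. For worst-case subcodes, Hou [6] bounded the covering radius in terms of the codimension and the covering radius of an arbitrary parent code. Wei's generalized Hamming weights [7] give the smallest support of a subcode, but a large support does not by itself make a subcode a good quantizer. We know of no earlier determination of the quantities below for $R'<R<1$.

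**Theorem 1.** *Let $0<R\le 1$.*

*(a) For every sequence of affine maps $g_n:\mathbb F_2^K\to\mathbb F_2^n$, every symmetric source and every $0<R'\le R$,*
$$\liminf_{n\to\infty}\Delta_k(g_n)\ge\rho D(0)+(1-\rho)D(c^*),\tag{1}$$
$$\liminf_{n\to\infty}T_k(g_n)\ge\rho+(1-\rho)p^*.\tag{2}$$

*(b) Let $g_n$ be a linear bijection onto a uniformly random $K$-dimensional subspace $\mathcal C_n\subseteq\mathbb F_2^n$. Almost surely, $\Delta_k(g_n)$ and $T_k(g_n)$ converge to the right-hand sides of (1) and (2), simultaneously for all symmetric sources and all $0<R'\le R$.*

**Theorem 2.** *Let $0<R\le1$, and let the coordinates of $g_n$ be independent, uniformly random quadratic forms on $\mathbb F_2^K$. Almost surely, for all symmetric sources and all $0<R'\le R$,*
$$\Delta_k(g_n)\to D(R'),\qquad T_k(g_n)\to h^{-1}(1-R').$$

The limits in Theorem 2 are the best possible for any codebook with $2^k$ words. The proof of Theorem 1 also has a consequence for channel coding.

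**Theorem 3.** *Let $0<R'\le R<1$, and consider maximum-likelihood decoding on a binary symmetric channel with crossover probability $q\le 1/2$.*

*(a) If $q>p^*$, every sequence of binary linear $[n,K]$ codes has $k$-dimensional subcodes whose block error probability is bounded away from zero.*

*(b) If $q<p^*$, then almost surely the largest block error probability among the $k$-dimensional subcodes of $\mathcal C_n$ tends to zero.*

**Remark 1.** For the uniform binary source with Hamming distortion, $D$ is strictly convex on $[0,1]$. The bound (1) therefore exceeds $D(R')$ whenever $R'<R$. Take $R=1/2$ and $R'=1/4$.

- The worst subcode of an optimal linear code has distortion about $0.2555$, whereas a quadratic decoder guarantees $D(R')\approx0.2145$.
- Every subcode of rate $1/4$ of a random linear code is reliable for $q<p^*\approx0.174$. The threshold it inherits from the parent code is only about $0.110$.

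**Remark 2.** Only the decoder is required to be linear. Linear encoders suffer a different loss; see [8]. Like the scheme in [1], our encoders are not efficient. Unlike [1], we do not treat asymmetric sources or larger reconstruction alphabets.

The encoder in the proof of Theorem 1 repeatedly picks a few coordinates that are still nearly uniform on the surviving codewords, and quantizes the source there. If it gets stuck early, then every unused coordinate is a biased function of the surviving codewords, up to a short parity. The next section shows that there are very few biased functions. In Section IV we deduce that too few subspaces can get stuck for a random code to contain one. Section V proves Theorems 2 and 3.

## III. Properties of Spread Sets

The *bias* of a binary function $\phi$ on a nonempty set $A$ is $|\mathbb E_{x\in A}(-1)^{\phi(x)}|$. Let $V$ be a binary affine space and let $0<\gamma\le1$. A nonempty set $A\subseteq V$ is *$\gamma$-spread in $V$* if
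$$|A\cap V'|\le2^{-\gamma j}|A|$$
for every affine subspace $V'\subseteq V$, where $j$ is the codimension of $V'$ in $V$. Every set can be made spread by a standard density-increment step, of the kind used for instance in [9].

**Proposition 1.** *Let $A\subseteq V$ be nonempty, and let $V'$ maximize $|A\cap V'|\,2^{-\gamma\dim V'}$ over the affine subspaces of $V$. Then $A\cap V'$ is $\gamma$-spread in $V'$, and*
$$\log|A\cap V'|-\gamma\dim V'\ge\log|A|-\gamma\dim V .$$

The first assertion follows by comparing $V'$ with its subspaces, and the second by comparing it with $V$.

Our main external tool is approximate duality, a notion introduced in [10]. Ben-Sasson, Lovett and Ron-Zewi [11, Lemma 1.10] derived the following statement from the polynomial Freiman–Ruzsa conjecture over $\mathbb F_2$. That conjecture has since been proved by Gowers, Green, Manners and Tao [12]. For a different use of their theorem in coding theory, see [13].

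**Proposition 2** ([11], [12]). *There is an absolute constant $\kappa$ with the following property. If $A,B\subseteq\mathbb F_2^n$ satisfy*
$$\big|\mathbb E_{x\in A,\,a\in B}(-1)^{\langle a,x\rangle}\big|\ge2^{-\sqrt n},$$
*then $\langle a,x\rangle$ is constant on $A'\times B'$ for some $A'\subseteq A$ and $B'\subseteq B$ with $|A'|\ge2^{-\kappa n/\log n}|A|$ and $|B'|\ge2^{-\kappa n/\log n}|B|$.*

Applied to a spread set, this gives the following count.

**Lemma 1.** *Let $A$ be $\gamma$-spread in an affine space $V$ of dimension at most $n$, and let $\varepsilon\ge2^{-\sqrt n}$. At most $4\cdot2^{\kappa(1+1/\gamma)n/\log n}$ affine functions $V\to\mathbb F_2$ have bias at least $\varepsilon$ on $A$.*

**Proof.** Identify $V$ with $\mathbb F_2^u\times\{0\}\subseteq\mathbb F_2^n$. An affine function is then $\langle a,x\rangle+a_0$ with $a\in\mathbb F_2^u\times\{0\}$. Sort the functions of bias at least $\varepsilon$ into four classes, by the value of $a_0$ and the sign of $\mathbb E_{x\in A}(-1)^{\langle a,x\rangle}$. Let $B$ be the set of vectors $a$ in the largest class.

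Proposition 2 applies to $A$ and $B$. Each $a\in B'$ is constant on $A'$, so $A'$ lies in an affine subspace of $V$ of codimension
$$j=\dim\operatorname{span}B'\ge\log|B'|.$$
Since $A$ is spread, $2^{-\kappa n/\log n}\le2^{-\gamma j}$. Hence
$$\log|B|\le j+\frac{\kappa n}{\log n}\le\Big(1+\frac1\gamma\Big)\frac{\kappa n}{\log n}.\qquad\blacksquare$$

From now on we fix a block length $b$ and a number $0<\gamma<1$, both independent of $n$, and set
$$\varepsilon=2^{-b}(1-2^{-\gamma}).$$
If every nonempty parity of a random vector $X\in\mathbb F_2^b$ has bias less than $\varepsilon$, Fourier inversion gives
$$\Pr(X=x)\ge2^{-b}(1-2^b\varepsilon)=2^{-b-\gamma}\quad\text{for all }x\in\mathbb F_2^b.\tag{3}$$
We call a set of coordinates $I$ *free for* $A\subseteq\mathbb F_2^n$ if every nonempty parity of $x_I$ has bias less than $\varepsilon$ on $A$.

We will need two more propositions, which are proved in the appendix.

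**Proposition 3.** *Fix a symmetric source, $0<c\le1$ and $\eta>0$. For all large $b$ there are lists $\mathcal L(s)\subseteq\mathbb F_2^b$, $s\in\mathcal S^b$, each of size at least $2^{b(1-c)}$, such that*
$$\mathbb E\max_{x\in\mathcal L(S^b)}\sum_{i=1}^b d(S_i,x_i)\le b\,(D(c)+\eta).$$

**Proposition 4.** *Let $t\ge1$ be an integer and let $A\subseteq\mathbb F_2^K$ with $|A|\ge2^{2t}$. A uniformly random quadratic form $\phi(v)=\sum_{i\le j}\alpha_{ij}v_iv_j$ has bias at least $\varepsilon$ on $A$ with probability at most $(4/\varepsilon^2)^t\,2^{-t^2}$.*

Proposition 4 is not new in substance. Bounds of this kind, for all degrees, appear in [14] and [15, Theorem 1], and we use their moment method.

## IV. Proof of Theorem 1

*Converse:* The first $K-k$ coordinates of an affine map $g$ impose $K-k$ affine conditions. They are therefore constant on some $k$-dimensional affine subspace $V$. On each of these coordinates, $g(V)$ has expected distortion $D(0)$. On the remaining $m$ coordinates it has at most $2^k$ words. Shannon's converse gives
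$$n\Delta(g(V))\ge(K-k)D(0)+mD(k/m).$$
For the covering radius, take a word that disagrees with $g(V)$ on all the constant coordinates, and apply the sphere-covering bound to the others. This gives
$$nT(g(V))\ge K-k+m\,h^{-1}(1-k/m).$$
Dividing by $n$ proves part (a).

*Random codebook generation:* Draw $\mathcal C=\mathcal C_n$ uniformly among the $K$-dimensional subspaces of $\mathbb F_2^n$. A fixed subspace $U$ of dimension $u\le K$ satisfies
$$\Pr(U\subseteq\mathcal C)=\prod_{j=0}^{u-1}\frac{2^K-2^j}{2^n-2^j}\le2^{-ur}.\tag{4}$$
The final bound holds trivially for $u>K$.

A *box* consists of disjoint sets $I_1,\dots,I_t$ of $b$ coordinates each, together with nonempty sets $\Omega_l\subseteq\mathbb F_2^{I_l}$. We write $J=\bigcup_lI_l$ and $\Omega=\prod_l\Omega_l\subseteq\mathbb F_2^J$. The empty box has $J=\emptyset$ and $|\Omega|=1$. The following lemma is the heart of the proof.

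**Lemma 2.** *For $n$ large enough, the code $\mathcal C$ has the following property with probability at least $1-2^{-\gamma^2n^2/2}$. Let $V$ be any coset of any subcode of $\mathcal C$, take any box, and put $A=\{x\in V:x_J\in\Omega\}$. If $A$ is $\gamma$-spread in $V$ and*
$$|A|\ge N:=2^{\gamma n}\max\{1,\,2^{-r}|\Omega|\},\tag{5}$$
*then some set of $b$ coordinates outside $J$ is free for $A$.*

**Proof.** Call an affine subspace $V\subseteq\mathbb F_2^n$ *stuck* for a given box if $A$ is $\gamma$-spread in $V$ and satisfies (5), but the conclusion fails. This notion does not involve $\mathcal C$. We count the stuck subspaces and then apply (4).

Let $V$ be stuck and let $u=\dim V$. By (5), $u\ge\gamma n$. Choose a maximal free set $I$ outside $J$. Subsets of free sets are free, so $|I|<b$. Put
$$F=J\cup I,\qquad\Omega^+=\Omega\times\mathbb F_2^I .$$
By maximality, for every $i\notin F$ there is a set $I(i)\subseteq I$ such that
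$$\phi_i(x)=x_i+\sum_{j\in I(i)}x_j$$
has bias at least $\varepsilon$ on $A$. We now fix the box, $I$ and $u$, and count the possible $V$ in three steps.

*Step 1: the projection $x\mapsto x_F$ is injective on $V$.* Otherwise there is a vector $w$ with $V+w=V$, $w_F=0$ and $w_i=1$ for some $i\notin F$. Translation by $w$ preserves $A$ and flips $\phi_i$. Then $\phi_i$ has zero bias on $A$, a contradiction.

It follows that the projection $V_F$ has dimension $u$, and that the projection of $A$ is $A_F=V_F\cap\Omega^+$. This set has at least $N$ elements and is $\gamma$-spread in $V_F$.

*Step 2: the number of possible $V_F$.* Choose $u+1$ points of $A_F$ in turn. Suppose the points chosen so far span an affine subspace of dimension less than $u$. By spreadness, at least a fraction $1-2^{-\gamma}$ of $A_F$ lies outside it. Hence at least $(1-2^{-\gamma})^nN^{u+1}$ ordered $(u+1)$-tuples from $\Omega^+$ have affine hull $V_F$.

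Each tuple has only one affine hull, and $|\Omega^+|/N\le2^{b+r-\gamma n}$. The number of possible $V_F$ is therefore at most
$$(1-2^{-\gamma})^{-n}\,2^{(b+r-\gamma n)(u+1)}.\tag{6}$$

*Step 3: the number of possible $V$ for a given $V_F$.* The space $V_F$ determines $A_F$. By Step 1, each $\phi_i$ is an affine function on $V_F$, and it has bias at least $\varepsilon$ on $A_F$. Lemma 1 leaves $2^{O(n/\log n)}$ choices for this function. There are at most $2^b$ choices for $I(i)$.

Together these choices determine $x_i$ as a function of $x_F$. Making them for all $i\notin F$ determines $V$. So there are at most $2^{O(n^2/\log n)}$ possible $V$.

Finally, there are at most $n\,(n+2)^n\,2^{2^bn}=2^{o(n^2)}$ choices of $u$, the box and $I$. By (4) and (6), the probability that some stuck $V$ is a coset of a subcode of $\mathcal C$ is at most
$$2^{o(n^2)}\max_{u\ge\gamma n}2^{(b+r-\gamma n)(u+1)-ur}
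=2^{o(n^2)}\max_{u\ge\gamma n}2^{\,r-(\gamma n-b)(u+1)}
\le2^{-\gamma^2n^2+o(n^2)}.\qquad\blacksquare$$

By the Borel–Cantelli lemma, almost surely the following holds: for every $b$ and every rational $\gamma\in(0,1)$, the code $\mathcal C_n$ has the property of Lemma 2 for all large $n$. This event does not depend on the source or on $R'$. We assume it from now on.

*Encoding:* Fix $0<c<c^*$, a block length $b$, and lists $\mathcal L(s)\subseteq\mathbb F_2^b$, $s\in\mathcal S^b$, each of size at least $2^{b(1-c)}$. Fix a rational $\gamma>0$ with $3\gamma<(c^*-c)(1-\rho)$. For large $n$ we then have
$$cm\le k-3\gamma n.\tag{7}$$

Let $W$ be any coset of a $k$-dimensional subcode of $\mathcal C$. The encoder starts with the empty box and $A=V=W$. While $|J|\le m-3\gamma n$, it repeats the following round, breaking all ties by fixed rules.

1. Choose a set $I$ of $b$ coordinates outside $J$ that is free for $A$.
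2. Read the source symbols $s_I$. Add $I$ and $\mathcal L(s_I)$ to the box, and remove from $A$ the words with $x_I\notin\mathcal L(s_I)$.
3. Replace $V$ by the subspace $V'$ of Proposition 1, and replace $A$ by $A\cap V'$.

At the end it selects a word $\hat x\in A$ and sends its index.

*Decoding:* The decoder applies $g_n$ to the index and obtains $\hat x$.

*Analysis:* We first show that step 1 can always be carried out. At the start of each round, $V\subseteq W$, and the set $A=\{x\in V:x_J\in\Omega\}$ is $\gamma$-spread in $V$. This is clear initially, and step 3 restores it.

Consider the quantity $\log|A|-\gamma\dim V$, which initially equals $(1-\gamma)k$. By (3), step 2 decreases it by at most $b-\log|\mathcal L(s_I)|+\gamma$. By Proposition 1, step 3 does not decrease it. There are at most $n$ rounds, so
$$\log|A|\ge k-\big(|J|-\log|\Omega|\big)-2\gamma n.\tag{8}$$
We have $|J|-\log|\Omega|\le c|J|\le cm$, so (7) and (8) give $\log|A|\ge\gamma n$. We also have $|J|\le k+r-3\gamma n$, so (8) gives
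$$\log|A|\ge\log|\Omega|-r+\gamma n .$$
These two bounds together are (5), and Lemma 2 supplies the required set $I$.

The encoder thus succeeds for every $W$ and every source sequence. When it stops, $\hat x_I\in\mathcal L(s_I)$ for every block $I$ that was read. The final size $|J|$ depends on neither $W$ nor the source sequence, and
$$|J|/n\to1-\rho-3\gamma.\tag{9}$$

To bound the expected distortion, use the lists of Proposition 3. Each block is chosen before its symbols are read, so given the earlier rounds those symbols are i.i.d. with law $P_S$. The word $\hat x$ depends only on the symbols that were read. Given the whole run, the unread symbols are still i.i.d., so each contributes $D(0)$. Therefore
$$\Delta(W)\le\frac{|J|}n\,(D(c)+\eta)+\Big(1-\frac{|J|}n\Big)D(0).$$
Let $n\to\infty$, and then let $c\uparrow c^*$ and $\eta,\gamma\downarrow0$. This matches (1).

To bound the covering radius, fix $p^*<p<1/2$ and $1-h(p)<c<c^*$. Let $\mathcal L(s)$ be the Hamming ball of radius $pb$ around $s\in\mathbb F_2^b$. It has at least $2^{b(1-c)}$ elements when $b$ is large. For every $s\in\mathbb F_2^n$ the encoder then achieves
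$$|s_J+\hat x_J|\le p|J|.\tag{10}$$
Hence $nT(W)\le p|J|+n-|J|$. By (9), letting $p\downarrow p^*$ and $\gamma\downarrow0$ matches (2). $\blacksquare$

## V. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The lower bounds are Shannon's converse and the sphere-covering bound.

For the upper bounds, fix $b$ and $\gamma$, and split the coordinates into $t=\lfloor n/b\rfloor$ blocks $I_1,\dots,I_t$ of size $b$ and a remainder. Fix an affine subspace $V\subseteq\mathbb F_2^K$ and nonempty sets $\Omega_l\subseteq\mathbb F_2^{I_l}$ with
$$\sum_{l=1}^t\big(b-\log|\Omega_l|\big)\le\dim V-2\gamma n.\tag{11}$$

Put $A_0=V$. Call block $l$ *good* if every nonempty parity of $g_n(v)_{I_l}$ has bias less than $\varepsilon$ over $v\in A_{l-1}$. If it is good, let
$$A_l=\{v\in A_{l-1}:g_n(v)_{I_l}\in\Omega_l\}.$$
Otherwise let $A_l=A_{l-1}$. By (3) and (11), $|A_l|\ge2^{\gamma n}$ for all $l$.

The set $A_{l-1}$ depends only on the forms in earlier blocks. Each nonempty parity of the forms in block $l$ is a uniformly random quadratic form, independent of those. By Proposition 4, block $l$ is therefore bad with conditional probability at most $2^{-an^2}$ for large $n$, where $a=a(\gamma)>0$. The probability that at least $\gamma n/b$ blocks are bad is at most
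$$2^n\cdot2^{-a\gamma n^3/b}.$$

There are at most $2^{K(K+1)+2^bn}$ choices of $V$ and $(\Omega_l)$. Take a union bound and apply the Borel–Cantelli lemma. Almost surely, for every $b$, every rational $\gamma\in(0,1)$ and all large $n$, the following holds. Whenever (11) is satisfied, some $v\in V$ has $g_n(v)_{I_l}\in\Omega_l$ for all but at most $\gamma n/b$ blocks.

Now let $\dim V=k$, fix $0<c<R'$ and $2\gamma<R'-c$, and take $\Omega_l=\mathcal L(s_{I_l})$. Condition (11) holds for large $n$. The lists of Proposition 3 give
$$\Delta_k(g_n)\le D(c)+\eta+d_{\max}(\gamma+b/n).$$
Hamming balls of radius $pb$, with $p<1/2$ and $h(p)>1-c$, give
$$T_k(g_n)\le p+\gamma+b/n .$$
Let $n\to\infty$, and then let $c\uparrow R'$, $p\downarrow h^{-1}(1-R')$ and $\eta,\gamma\downarrow0$. $\blacksquare$

**Proof of Theorem 3.** For part (a), take a $k$-dimensional subcode that vanishes on the first $K-k$ coordinates. It uses the channel effectively $m$ times, at rate $k/m\to c^*>1-h(q)$. Fano's inequality gives the claim.

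For part (b), note that $0<p^*<1/2$. Let $W$ be any $k$-dimensional subcode of $\mathcal C_n$, and let $P_c$ be its probability of correct decoding at crossover probability $p^*$. We first show that
$$P_c\ge2^{-o(n)}\quad\text{uniformly in }W.\tag{12}$$

Put $\ell(s,x)=2p^*$ for $s\ne x$ and $\ell(s,x)=2(1-p^*)$ for $s=x$. For $S^n$ uniform on $\mathbb F_2^n$,
$$P_c=2^{-k}\,\mathbb E\max_{x\in W}\prod_{i=1}^n\ell(S_i,x_i).$$
Bound the maximum from below by its value at the word $\hat x$ of (10). Given the run of the encoder, the factors outside $J$ are independent and have mean one. Hence
$$\log P_c\ge-k+|J|\,\big(1+p\log p^*+(1-p)\log(1-p^*)\big).$$
Divide by $n$, use (9), and let $p\downarrow p^*$ and $\gamma\downarrow0$. The right-hand side tends to $-R'+(1-\rho)c^*=0$, which proves (12).

It remains to pass from (12) to a vanishing error probability at $q<p^*$. This step is a sharp-threshold argument of the kind in [16], [17], and we give it in full. Let
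$$\psi(z)=|z|-\min_{w\in W}|z+w|\ge0,$$
and let $Z^*$ be i.i.d. Bernoulli$(p^*)$. Coset leaders have $\psi=0$, so $P_c\le\Pr(\psi(Z^*)=0)$. Changing one coordinate changes $\psi$ by at most $2$. McDiarmid's inequality thus gives
$$P_c\le\exp\big(-(\mathbb E\,\psi(Z^*))^2/(2n)\big),$$
and (12) implies $\mathbb E\,\psi(Z^*)=o(n)$.

Fix $0<\omega<1/2$ with $h(\omega)<1-R$. By (4) with $u=1$ and the Borel–Cantelli lemma, almost surely $\mathcal C_n$ has minimum distance at least $\omega n$ for all large $n$.

Generate $Z^*$ from an i.i.d. Bernoulli$(q)$ vector $Z$ by turning each zero into a one with probability $\lambda=(p^*-q)/(1-q)$. If the noise $Z$ causes an error or a tie, then some nonzero $w\in W$ has at least half of its support inside that of $Z$. For such $Z$,
$$\mathbb E[\psi(Z^*)\mid Z]\ge\mathbb E\big[\,|Z^*|-|Z^*+w|\ \big|\ Z\big]\ge\lambda|w|\ge\lambda\omega n .$$
The error probability at $q$ is therefore at most $\mathbb E\,\psi(Z^*)/(\lambda\omega n)$, which tends to zero uniformly in $W$. $\blacksquare$

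## Appendix

**Proof of Proposition 3.** By continuity, there is $0<c_0<c$ with $D(c_0)\le D(c)+\eta/2$. Take a test channel $P(x|s)$ that attains $D(c_0)$, and average it with $P(x+1|\bar s)$. This preserves the distortion and, by convexity, does not increase $I(S;X)$. It also makes $X$ uniform, so
$$H(X|S)\ge1-c_0>1-c .$$

Use the typical sets of [18], with parameters $0<\zeta'<\zeta$. If $s$ is $\zeta'$-typical, let $\mathcal L(s)$ be the set of words that are jointly $\zeta$-typical with it. For large $b$, this set has at least $(1-\zeta)2^{b(1-\zeta)H(X|S)}$ elements. Each of them has total distortion at most $(1+\zeta)bD(c_0)$.

For all other $s$, let $\mathcal L(s)=\mathbb F_2^b$. The probability of these $s$ tends to zero. Taking $\zeta$ small and then $b$ large gives both claims. $\blacksquare$

**Proof of Proposition 4.** Let $M$ be the $K\times2t$ matrix whose columns are independent uniform points of $A$. Averaging over the coefficients of $\phi$ gives
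$$\mathbb E_\phi\big[(\mathbb E_{v\in A}(-1)^{\phi(v)})^{2t}\big]=\Pr(MM^{\mathsf T}=0).$$
If $MM^{\mathsf T}=0$, the row space of $M$ is self-orthogonal in $\mathbb F_2^{2t}$, so $M$ has rank at most $t$. Some $t$ of the columns then span the other $t$. This has probability at most
$$\binom{2t}{t}\Big(\frac{2^t}{|A|}\Big)^t\le4^t\,2^{-t^2}.$$
Markov's inequality completes the proof. $\blacksquare$
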